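# On the Locally Convex Spaces in which the Monotone Polar and Representable Closures Coincide

Claude

*Autonomous unpublished manuscript*

Martínez-Legaz and Svaiter showed that, in finite dimension, the smallest representable extension of a monotone operator equals the intersection of its maximal monotone extensions. We ask how far this theorem extends among infinite dimensional locally convex spaces with a Schauder basis. It holds in $\mathbb R^{\mathbb N}$, in $\mathbb R^{(\mathbb N)}$ and in their product. We prove that ZFC, if consistent, does not decide whether these are the only such spaces up to weak isomorphism. Under Jensen's principle $\diamondsuit$ we construct another one, which is complete, nuclear and reflexive and has a continuous norm. Under the Open Colouring Axiom there is no other.

Mathematics Subject Classification: 47H05, 46A35, 46A45, 03E35

## 1. Introduction

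By a theorem of Fitzpatrick [5], a maximal monotone operator is the set where some lower semi-continuous convex majorant of the duality product touches that product. Martínez-Legaz and Svaiter [8] studied all the operators of this form, called *representable*. They proved that in finite dimension the smallest representable extension of a monotone operator, its *representable closure*, equals the intersection of its maximal monotone extensions, its *monotone polar closure*. Simons [13] gave a counterexample in an infinite dimensional Banach space. Bueno, Martínez-Legaz and Svaiter [2] then posed the problem in locally convex spaces. They showed that the closures can differ only for an operator whose maximal monotone extension is unique, affine and non-enlargeable, and they deduced the finite dimensional theorem from this. A related result is due to Voisei and Zălinescu [17, Proposition 9].

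These results restrict the exceptional operators, but do not say which spaces have none. We study this question for spaces with a Schauder basis. Three elementary spaces have no exceptional operators, and we prove that they are the only ones that can be described by Borel conditions on the coordinates. Without such a restriction the answer depends on the axioms of set theory. The Open Colouring Axiom implies that the list is complete, while $\diamondsuit$ gives a further space, a nuclear Köthe space with a continuous norm. We know of no earlier example of this kind. The ideas borrowed from matrix analysis and set theory are credited where they are used.

## 2. The two closures and the coincidence property

Throughout, $X\ne\{0\}$ is a real Hausdorff locally convex space with topology $\tau$ and dual $X^*$, and $Z=X\times X^*$ carries the topology $\tau\times w^*$. For $z=(x,y)$ and $z'=(x',y')$ in $Z$, put
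$$\pi(z)=\langle x,y\rangle,\qquad [z,z']=\langle x,y'\rangle+\langle x',y\rangle,$$
so that $\pi(z-z')=\pi(z)-[z,z']+\pi(z')$. For $A\subset Z$, put
$$A^\mu=\{z\mid \pi(z-a)\ge0\ \ \forall a\in A\},\qquad A^\vdash=\{z\mid [z,a]=0\ \ \forall a\in A\}.$$

An operator $A\subset Z$ is *monotone* if $A\subset A^\mu$. For a linear subspace this means that $\pi\ge0$ on it. An operator is *representable* if it equals $\{h=\pi\}$ for some proper, convex, lower semi-continuous $h\ge\pi$. If $A$ is monotone, $\mathrm{cl}_R(A)$ denotes the intersection of its representable extensions. The intersection of its maximal monotone extensions is $A^{\mu\mu}$, and $\mathrm{cl}_R(A)\subset A^{\mu\mu}$; see [2, §2].

A maximal monotone $T$ is *non-enlargeable* if it contains every $z$ with $\inf_{t\in T}\pi(z-t)>-\infty$. We shall use the following result.

**Theorem 2.1 ([2, Theorem 2.2]).** *If $A$ is monotone and $\mathrm{cl}_R(A)\ne A^{\mu\mu}$, then $A^\mu$ is an affine subspace, maximal monotone and non-enlargeable, and $\inf_{a\in A}\pi(v-a)>0$ for some $v\in Z$.*

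**Definition 2.2.** The space $X$ has the *coincidence property* if $\mathrm{cl}_R(A)=A^{\mu\mu}$ for every monotone $A\subset Z$.

This property depends only on the dual pair $(X,X^*)$. It is therefore preserved by *weak isomorphisms*, that is, by linear homeomorphisms for the weak topologies. Let $\mathbb R^{(\mathbb N)}$ be the space of finitely supported sequences with its finest locally convex topology. We call $X$ *standard* if it is weakly isomorphic to one of
$$\mathbb R^{\mathbb N},\qquad \mathbb R^{(\mathbb N)},\qquad \mathbb R^{\mathbb N}\times\mathbb R^{(\mathbb N)}.$$

A *Schauder basis* is an infinite sequence $(e_n)_{n\ge1}$ in $X$, with biorthogonal functionals $e_n^*\in X^*$, such that $x=\sum_n e_n^*(x)e_n$ for all $x$. Given a basis, we identify $x\in X$ with $(e_n^*(x))_n$ and $y\in X^*$ with $(y(e_n))_n$. Then both spaces contain the finitely supported sequences, and
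$$\langle x,y\rangle=\sum_n x_ny_n,\qquad\text{so that}\qquad x_ny_n\to0\quad(x\in X,\ y\in X^*).\tag{1}$$
"Almost all" will mean "all but finitely many".

We use two axioms, each of which is consistent with ZFC if ZFC is consistent.

- **$\diamondsuit$.** There are sets $D_\alpha\subset\alpha$, $\alpha<\omega_1$, such that for each $E\subset\omega_1$, every closed unbounded subset of $\omega_1$ contains an $\alpha$ with $E\cap\alpha=D_\alpha$. This holds in the constructible universe and implies the continuum hypothesis [7].
- **OCA**, the Open Colouring Axiom [15, 16]. If a graph on a separable metrizable space $V$ has an edge relation which is open in $V\times V$, then either it has an uncountable complete subgraph, or $V$ is a countable union of sets containing no edge.

When $V$ is an analytic subset of a Polish space, the alternative in OCA is a theorem of ZFC [4].

Our aim is to prove the next two theorems.

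**Theorem 2.3.** *Assume $\diamondsuit$. There is a complete, nuclear, reflexive locally convex space, with a Schauder basis and a continuous norm, which has the coincidence property and is not standard.*

**Theorem 2.4.** *Let $X$ have a Schauder basis. Assume either that OCA holds, or that $X$ and $X^*$ are analytic subsets of $\mathbb R^{\mathbb N}$. Then $X$ has the coincidence property if, and only if, it is standard.*

Together they give the independence result.

**Corollary 2.5.** *If ZFC is consistent, it neither proves nor refutes the statement "every space with a Schauder basis and the coincidence property is standard". The same is true if the statement is restricted to complete nuclear reflexive spaces.*

**Proof.** Both versions fail under $\diamondsuit$ and hold under OCA. □

**Remark 2.6.** The second hypothesis in Theorem 2.4 involves no additional axiom. It holds if $X$ and $X^*$ are Borel subsets of $\mathbb R^{\mathbb N}$, and also if $X$ and $(X^*,w^*)$ are continuous images of Polish spaces. So the space of Theorem 2.3 cannot be chosen in either class.

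## 3. Some properties of linear monotone operators

The results of this section hold in ZFC. The computations in the first proof follow [14, §2] and [17, §4].

**Proposition 3.1.**

1. *Suppose that for every monotone linear subspace $T\subset Z$ and every $v\in T$ with $\pi(v)=1$, there is $z\in Z$ with $\pi(z)=0$ and $z-v\in T^\vdash$. Then $X$ has the coincidence property.*
2. *Suppose that $X$ has the coincidence property. If $\pi=0$ on a linear subspace $S$ and $\pi\ge0$ on $S^\vdash$, then $\pi=0$ on $S^\vdash$.*

**Proof.** For item 1, suppose that the closures of $A$ differ. Since $\emptyset^{\mu\mu}=\emptyset$, there is some $a\in A$. By Theorem 2.1, $T=A^\mu-a$ is linear, maximal monotone and non-enlargeable, and $\pi$ is positive somewhere on $T$. Take $v\in T$ with $\pi(v)=1$, and take $z$ as in the hypothesis.

Then $[z,v]=[v,v]=2$, so $u=z-v$ has $\pi(u)=-1$. As $u\in T^\vdash$, we have $\pi(u-t)=\pi(t)-1\ge-1$ for all $t\in T$. Hence $u\in T$, which contradicts monotonicity.

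For item 2, note that $S^\mu=S^\vdash\cap\{\pi\ge0\}=S^\vdash$ is monotone, so $S^\vdash\subset S^{\mu\mu}$. By polarization $S\subset S^\vdash$. Hence the closed subspace $S'=S^{\vdash\vdash}$ satisfies $S'\subset S^\vdash=(S')^\vdash$. So $\pi=0$ on $S'$, and $S'$ is represented by its indicator function. Therefore $S^\vdash\subset S^{\mu\mu}=\mathrm{cl}_R(S)\subset S'$. □

For $T$ and $v$ as in item 1, the Cauchy–Schwarz inequality gives
$$[v,t]^2\le4\pi(t),\qquad t\in T.\tag{2}$$

**Proposition 3.2.** *Standard spaces have the coincidence property.*

**Proof.** Exchanging $x_n$ and $y_n$ on a set of indices preserves $\pi$. It is therefore enough to verify the hypothesis of Proposition 3.1, item 1, for $Z=\mathbb R^{\mathbb N}\times\mathbb R^{(\mathbb N)}$.

By (2), $[v,\cdot]$ vanishes at the points of $T$ of the form $(x,0)$. So, on $T$, the value $[v,(x,y)]$ is a linear function of $y$ alone. This function extends linearly to $\mathbb R^{(\mathbb N)}$, and hence equals $\langle x^0,y\rangle$ for some $x^0\in\mathbb R^{\mathbb N}$. Take $z=(x^0,0)$. □

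The next lemma tests the coincidence property on weighted versions of the skew operator on $\ell^2$ studied in [1].

**Lemma 3.3.** *Let $X$ have a Schauder basis and the coincidence property. Let $n_1<n_2<\cdots$ be indices and $a_1,a_2,\dots$ nonzero reals. There are $(x,y)\in Z$ and a real sequence $u$ with $|u_k|\to2$ such that*
$$x_{n_k}=a_k(u_k-u_{k+1}),\qquad y_{n_k}=(u_k+u_{k+1})/a_k,\qquad k\ge1.\tag{3}$$
*In particular, for almost all $k$,*
$$|x_{n_k}|\ge|a_k|\quad\text{or}\quad|y_{n_k}|\ge1/|a_k|.\tag{4}$$

**Proof.** Let $M=\{n_k\mid k\ge1\}$. For finitely supported $u$, let $z(u)$ be the pair given by (3) on $M$ and equal to zero elsewhere. Then $\pi(z(u))=u_1^2$, and so $[z(u),z(u')]=2u_1u_1'$.

Let $S$ be spanned by the $z(u)$ with $u_1=0$ and the $(e_n,0)$ with $n\notin M$. Then $\pi=0$ on $S$, while $z(1,0,0,\dots)$ lies in $S^\vdash$ and has $\pi=1$. By Proposition 3.1, item 2, some $(x,y)\in S^\vdash$ has $\pi(x,y)<0$.

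Orthogonality to the $(e_n,0)$ shows that $y$ vanishes outside $M$. Define $2u_k=a_ky_{n_k}+x_{n_k}/a_k$. Orthogonality to the image under $z(\cdot)$ of the $(k+1)$-th unit vector reads $2u_{k+1}=a_ky_{n_k}-x_{n_k}/a_k$. This gives (3).

The series (1) now telescopes, so $u_k^2\to u_1^2-\pi(x,y)>0$. After rescaling, $|u_k|\to2$. Finally,
$$|x_{n_k}/a_k|+|a_ky_{n_k}|=2\max\{|u_k|,|u_{k+1}|\}\to4,$$
which implies (4). □

To verify the hypothesis of Proposition 3.1, item 1, in a new space, we need solutions $z$ with bounds independent of the dimension. We obtain them by maximizing a determinant, as Mehrmann and Poloni [9] do for Lagrangian subspaces.

**Lemma 3.4.** *Let $T\subset\mathbb R^m\times\mathbb R^m$ be a linear subspace and $f$ a linear functional on $T$ with $f^2\le\pi$. There is $z=(x,y)$ with $x_ny_n=0$ and $|x_n|,|y_n|\le2$ for all $n$, such that $f=[z,\cdot]$ on $T$.*

**Proof.** Adjoin to each $t\in T$ a zeroth pair of coordinates $(f(t),-f(t))$. This gives a monotone subspace $T'$ of $\mathbb R^{m+1}\times\mathbb R^{m+1}$. For $(p,q)\in T'$ we have $\|p-q\|_2\le\|p+q\|_2$. So $p+q\mapsto p-q$ is well defined, and extends to a linear contraction $C$ of $\mathbb R^{m+1}$. The subspace
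$$L=\{(s+Cs,\,s-Cs)\mid s\in\mathbb R^{m+1}\}$$
is monotone and contains $T'$, and $(p,q)\mapsto p+q$ maps it bijectively onto $\mathbb R^{m+1}$.

Regard the coordinates $p_i,q_i$ as functionals on $L$, and compute determinants in a fixed basis of $L$. The nonzero number $\det(p_0+q_0,\dots,p_m+q_m)$ is the sum of the $2^{m+1}$ determinants $\det(g_0,\dots,g_m)$ obtained by choosing each $g_i$ to be $p_i$ or $q_i$. Make a choice with the largest absolute value, and let $g_i'$ be the coordinate not chosen.

The $g_i$ form a basis of the dual of $L$, so $g_i'=\sum_jK_{ij}g_j$ for some matrix $K$. Since $\sum_i g_ig_i'\ge0$ on $L$, the matrix $K+K^{\mathsf T}$ is positive semidefinite. Replacing $g_i$ by $g_i'$ on a set of indices multiplies the determinant by the corresponding principal minor of $K$. By maximality,
$$0\le K_{ii}\le1,\qquad K_{00}K_{jj}-K_{0j}K_{j0}\le1\quad(j\ge1).$$
Fix $j\ge1$ and put $\gamma=(K_{00}K_{jj})^{1/2}\le1$. Since $|K_{0j}+K_{j0}|\le2\gamma$,
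$$K_{0j}^2=K_{0j}(K_{0j}+K_{j0})-K_{0j}K_{j0}\le2\gamma|K_{0j}|+1-\gamma^2.$$
Hence $|K_{0j}|\le1+\gamma\le2$.

On $T'$ we have $g_0'=-g_0$ and $g_0=\pm f$. Therefore $-(1+K_{00})g_0=\sum_{j\ge1}K_{0j}g_j$ there, and $f=\sum_{j\ge1}c_jg_j$ with $|c_j|\le2$. Take $(x_j,y_j)=(0,c_j)$ if $p_j$ was chosen, and $(x_j,y_j)=(c_j,0)$ otherwise. □

For pairs of sequences, $\pi$ and $[\cdot,\cdot]$ will denote the corresponding series.

**Lemma 3.5.** *Let $T\subset\ell^1\times\ell^1$ be a linear subspace on which $\pi\ge0$, and let $v\in T$ have $\pi(v)=1$. There is a pair of sequences $z=(x,y)$ with $x_ny_n=0$ and $|x_n|,|y_n|\le4$ for all $n$, such that $[z,t]=[v,t]$ for all $t\in T$.*

**Proof.** The pairs satisfying the coordinate conditions form a compact set $\mathcal K$ in the product topology, and each $[\cdot,t]$ is continuous on $\mathcal K$. By the finite intersection property, we may assume that $T$ is finite dimensional. Let $c_1,\dots,c_k$ be a basis of its dual.

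Given $\varepsilon>0$, choose $N\ge1/\varepsilon$ such that
$$\sum_{n>N}p_nq_n\le\varepsilon^2\sum_ic_i(t)^2\qquad\text{for all }t=(p,q)\in T.$$
Let $\Lambda_\varepsilon t$ agree with $t$ at the indices $n\le N$, equal $(\varepsilon c_i(t),\varepsilon c_i(t))$ at the index $N+i$ for $1\le i\le k$, and vanish afterwards. The linear map $\Lambda_\varepsilon$ is injective, and by (2),
$$\pi(\Lambda_\varepsilon t)\ge\pi(t)\ge([v,t]/2)^2.$$
Lemma 3.4 gives $z^\varepsilon\in\mathcal K$ with $[z^\varepsilon,\Lambda_\varepsilon t]=[v,t]$ for all $t\in T$. As $\varepsilon\to0$, we have $\Lambda_\varepsilon t\to t$ in $\ell^1\times\ell^1$. So any cluster point of $z^\varepsilon$ has the required property. □

## 4. Auxiliary results and proof of Theorem 2.3

Assume $\diamondsuit$. We build $X$ and its dual together in $\omega_1$ steps. The successor steps add the points required by Proposition 3.1 for subspaces $T$ of countable dimension. The limit steps ensure that no other subspaces need be considered. They adapt the "halving" method of creature forcing [12], [6, §3], although no forcing is used here.

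Let $\Sigma=\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}$, and write $z|_N=(x_n,y_n)_{n<N}$ for $z=(x,y)\in\Sigma$. Put $B_0=0$, and choose successively, for $N=1,2,\dots$:

- the number $R_N=N+\sum_{n<N}2^{nh_n}$;
- a finite partition $\mathcal C_N$ of $[-R_N,R_N]^{2(N-1)}$ into *cells* of diameter at most $R_N^{-2}$ in the maximum norm;
- an integer $B_N>B_{N-1}$ with $B_N\ge|\mathcal C_N|+2$;
- the number $h_N=2^{(B_N)^N}$.

A *box* is a sequence $I$ of intervals $I_n=[l_n,r_n]\subset[0,h_n]$ with $l_n<r_n$. Put $\lambda_n(I)=\log_2(r_n-l_n)$. A pair $(x,y)$ *fits $I$ at $n$* if
$$|x_n|\le2^{nl_n},\qquad|y_n|\le2^{-nr_n}.$$
It then also fits at $n$ every box $J$ with $J_n\subset I_n$. If $(x,y)$ and $(x',y')$ both fit $I$ at $n$, and $\lambda_n(I)\ge0$, then
$$|x_ny_n'|\le2^{-n}.\tag{5}$$
Let $Z(I)$ be the set of pairs which fit $I$ at almost all $n$.

A *frame* is a box $I$ together with a sequence $d$ of nonnegative reals such that, for every positive integer $k$,
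$$\lambda_n(I)\ge d_n+(B_n)^k\quad\text{for almost all }n.$$
A frame $(I',d')$ *refines* $(I,d)$ if $I_n'\subset I_n$ and $d_n'\ge d_n$ for almost all $n$. Thus $d$ limits how short the intervals of any refinement can be.

We define frames $(I^\alpha,d^\alpha)$, $\alpha<\omega_1$, each refining all the earlier ones. Start with $I_n^0=[0,h_n]$ and $d^0=0$.

By the continuum hypothesis, we can enumerate $\Sigma$ bijectively as $(\zeta^\xi)_{\xi<\omega_1}$. For $E\subset\Sigma$, put $E_\alpha=E\cap\{\zeta^\xi\mid\xi<\alpha\}$. Through this enumeration we regard the sets $D_\alpha$ given by $\diamondsuit$ as countable subsets of $\Sigma$. Fix also a list $(T_\alpha,v_\alpha)_{\alpha<\omega_1}$ in which every pair, consisting of a subspace of $\Sigma$ of at most countable dimension and a point of it, occurs uncountably often.

**The successor step.** Call $\alpha$ *active* if $T_\alpha\subset Z(I^\alpha)$, $\pi\ge0$ on $T_\alpha$ and $\pi(v_\alpha)=1$. Let $m_n$ be the midpoint of $I_n^\alpha$ and put $a_n=2^{nm_n}$. The map $(x_n,y_n)\mapsto(x_n/a_n,a_ny_n)$ preserves $\pi$ and sends $Z(I^\alpha)$ into $\ell^1\times\ell^1$. So, if $\alpha$ is active, Lemma 3.5 gives $z^\alpha=(x,y)\in\Sigma$ with
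$$x_ny_n=0,\quad|x_n|\le4a_n,\quad|y_n|\le4/a_n,\qquad[z^\alpha,t]=[v_\alpha,t]\quad(t\in T_\alpha).\tag{6}$$
If $\alpha$ is not active, put $z^\alpha=(x,y)=0$.

Divide $I_n^\alpha$ into five equal intervals. Let $I_n^{\alpha+1}$ be the fourth from the left if $y_n=0$, and the second otherwise. Put $d^{\alpha+1}=d^\alpha$. Since $\lambda_n$ has decreased only by $\log_25$, this is a frame. As the lengths of the intervals tend to infinity, we have $z^\alpha\in Z(I^{\alpha+1})$ and
$$l_n^{\alpha+1}\ge l_n^\alpha+1,\qquad r_n^{\alpha+1}\le r_n^\alpha-1\qquad\text{for almost all }n.\tag{7}$$

**The limit step.** For $E\subset\Sigma$ and a box $J$, let $\mathcal C_N(E,J)$ be the set of cells in $\mathcal C_N$ which contain $z|_N$ for some $z\in E$ that fits $J$ at every $n\ge N$. Say that an ordinal $\beta$ is *$(\eta,k,N,j)$-good for $E$* if $|\mathcal C_N(E,I^\beta)|\ge j$ and, for every $n\ge N$,
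$$I_n^\beta\subset I_n^\eta,\qquad\lambda_n(I^\beta)\ge d_n^\eta+(B_N-j)(B_n)^k.\tag{8}$$

Let $\alpha$ be a countable limit ordinal, and let $\xi_1<\xi_2<\cdots$ have supremum $\alpha$. Put $\eta_0=\beta_0=N_0=0$. For $k=1,2,\dots$, let $\eta_k=\max\{\xi_k,\eta_{k-1},\beta_{k-1}\}$, and choose $N_k>N_{k-1}$ so that, for all $n\ge N_k$,
$$I_n^{\eta_k}\subset I_n^{\beta_{k-1}},\qquad d_n^{\eta_k}\ge d_n^{\eta_{k-1}},\qquad\lambda_n(I^{\eta_k})\ge d_n^{\eta_k}+(B_n)^{k+1}.$$
Then $\eta_k$ is $(\eta_k,k,N_k,0)$-good for $D_\alpha$. Let $j_k$ be the largest $j$ for which some ordinal below $\alpha$ is $(\eta_k,k,N_k,j)$-good for $D_\alpha$, and let $\beta_k$ be such an ordinal. Note that $j_k\le B_{N_k}-2$. Put
$$\theta_{k,n}=d_n^{\eta_k}+(B_{N_k}-j_k-1)(B_n)^k.$$
For $n\ge N_{k+1}$ we have
$$I_n^{\beta_{k+1}}\subset I_n^{\beta_k},\qquad\theta_{k+1,n}\ge d_n^{\eta_k}+(B_n)^{k+1}\ge\theta_{k,n}.$$

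Define $I_n^\alpha=I_n^{\beta_k}$ and $d_n^\alpha=\theta_{k,n}$ for $N_k\le n<N_{k+1}$. For $n<N_1$, use $I_n^0$ and $d_n^0$. Then, for all $n\ge N_k$,
$$I_n^\alpha\subset I_n^{\beta_k}\subset I_n^{\eta_k},\qquad d_n^\alpha\ge\theta_{k,n}\ge d_n^{\eta_k}.\tag{9}$$
By (8), $\lambda_n(I^\alpha)\ge d_n^\alpha+(B_n)^k$ for $N_k\le n<N_{k+1}$, so $(I^\alpha,d^\alpha)$ is a frame. By (9) it refines all the earlier frames. This completes the recursion.

The sets $Z(I^\alpha)$ are Cartesian products and increase with $\alpha$. So their union has the form $Z=X\times Y$. The sets $X$ and $Y$ contain the finitely supported sequences and are *solid*, that is, stable under decreasing the absolute values of the coordinates. By (7), they are vector spaces and are stable under multiplication by the sequence $(2^n)$. By (5), the series $\sum x_ny_n$ converges absolutely for $x\in X$, $y\in Y$. In the rest of this section, $\vdash$ is taken in this $Z$.

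**Lemma 4.1.** *Every $E\subset Z$ has a countable subset $D$ with $D^\vdash=E^\vdash$.*

**Proof.** Whenever some ordinal is $(\eta,k,N,j)$-good for $E$, choose one such ordinal $\beta$. Goodness is witnessed by finitely many points of $E$. So there is a countable ordinal $\gamma=\gamma(\eta,k,N,j)>\beta$ such that $\beta$ is good for $E_\gamma$ with the same parameters.

The limit ordinals $\alpha$ which exceed all the defined values $\gamma(\eta,k,N,j)$ with $\eta<\alpha$ form a closed unbounded set. By $\diamondsuit$, one of them has $D_\alpha=E_\alpha$. Put $D=D_\alpha$, and use the notation of the limit step at $\alpha$. By the choice of $\alpha$ and the maximality of $j_k$,
$$\text{no ordinal below }\omega_1\text{ is }(\eta_k,k,N_k,j_k+1)\text{-good for }E.\tag{10}$$

Let $z\in E$ and $w\in D^\vdash$. We must show that $[z,w]=0$. Choose $\beta\ge\alpha$ with $z,w\in Z(I^\beta)$.

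For almost all $n$, the two $n$-th coordinates of $z$ are bounded in absolute value by $2^{nh_n}$. Hence, for large $k$, the point $z|_{N_k}$ lies in a cell $C_k\in\mathcal C_{N_k}$. Also, for large $k$ and all $n\ge N_k$, both $z$ and $w$ fit $I^\beta$ at $n$, and by (9),
$$I_n^\beta\subset I_n^\alpha\subset I_n^{\beta_k}\subset I_n^{\eta_k},\qquad\lambda_n(I^\beta)\ge d_n^\beta\ge d_n^\alpha\ge\theta_{k,n}.$$
Thus $\beta$ satisfies (8) with the parameters $(\eta_k,k,N_k,j_k+1)$, and
$$\mathcal C_{N_k}(E,I^\beta)\supset\mathcal C_{N_k}(D,I^{\beta_k})\cup\{C_k\}.$$
The set $\mathcal C_{N_k}(D,I^{\beta_k})$ has at least $j_k$ elements, so by (10) it contains $C_k$. Hence there is $t^k\in D$ with $t^k|_{N_k}\in C_k$ which fits $I^{\beta_k}$, and therefore $I^\beta$, at every $n\ge N_k$.

Write $w=(x,y)$, and choose $c$ with $|x_n|+|y_n|\le c\,2^{nh_n}$ for all $n$. Using the diameter of $C_k$ for $n<N_k$ and (5) for $n\ge N_k$, we obtain
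$$|[z,w]|=|[z-t^k,w]|\le\frac{c}{R_{N_k}}+4\sum_{n\ge N_k}2^{-n}.$$
The right-hand side tends to zero. □

**Proof of Theorem 2.3.** Give $X$ the topology defined by the seminorms
$$p_y(x)=\sum_n|x_ny_n|,\qquad y\in Y.$$
The unit vectors form a Schauder basis. A linear functional $f$ with $|f|\le p_y$ satisfies $|f(e_n)|\le|y_n|$. Since $Y$ is solid, it follows that $X^*=Y$. From the first frame we see that $\ell^\infty\subset X$ and that $y^0=(2^{-nh_n})_n\in Y$. In particular, $p_{y^0}$ is a continuous norm.

*Coincidence.* Let $T\subset Z$ be a monotone linear subspace, and let $v\in T$ have $\pi(v)=1$. By Lemma 4.1, there is a subspace $T'\subset T$ of at most countable dimension with $v\in T'$ and $(T')^\vdash=T^\vdash$. A basis of $T'$ lies in some $Z(I^\gamma)$, and then $T'\subset Z(I^{\gamma+1})$ by (7).

Choose $\alpha>\gamma$ with $(T_\alpha,v_\alpha)=(T',v)$. This $\alpha$ is active. By (6), the point $z^\alpha\in Z$ satisfies $\pi(z^\alpha)=0$ and $z^\alpha-v\in(T')^\vdash=T^\vdash$. By Proposition 3.1, item 1, $X$ has the coincidence property.

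*Topological properties.* We first show that, for any sequence $f$,
$$\begin{aligned}\sup_n|f_ny_n|<\infty\ \ \forall y\in Y&\implies f\in X,\\ \sup_n|x_nf_n|<\infty\ \ \forall x\in X&\implies f\in Y.\end{aligned}\tag{11}$$
For the first implication put $a_n=|f_n|+1$. Since $Y$ is stable under multiplication by $(2^n)$, we have $a_ny_n\to0$ for every $y\in Y$. Lemma 3.3, with $n_k=k$, therefore gives $x\in X$ with $|x_n|\ge a_n$ for almost all $n$. So $f\in X$. The second implication follows in the same way, with $1/a_n=|f_n|+y_n^0$.

A Cauchy net in $X$ has a coordinatewise limit $f$, and by Fatou's lemma it converges to $f$ in every $p_y$. By (11), $f\in X$. So $X$ is complete.

By (11) again, $X$ is the Köthe space defined by the nonnegative elements of $Y$. The Grothendieck–Pietsch criterion [11, §6.1] says that such a space is nuclear if each weight is dominated by the product of another weight and a summable sequence. This holds here, since $y_n=2^{-n}(2^ny_n)$.

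Let $K\subset Y$ be weak-$*$ bounded, and let $x\in X$. By solidity, the functionals $c\mapsto\sum c_nx_ny_n$, $y\in K$, are pointwise bounded on $c_0$. The uniform boundedness principle gives $\sup_{y\in K}p_y(x)<\infty$. So $f_n=\sup_{y\in K}|y_n|$ defines an element of $Y$, by (11). Every element of $K$ is dominated by $p_f$, so $K$ is equicontinuous. Thus $X$ is barrelled. Bounded subsets of nuclear spaces are precompact, so $X$ is a Montel space, and hence reflexive.

Finally, a weak isomorphism between barrelled spaces is an isomorphism. The spaces $\mathbb R^{\mathbb N}$ and $\mathbb R^{\mathbb N}\times\mathbb R^{(\mathbb N)}$ have no continuous norm. The space $\mathbb R^{(\mathbb N)}$ has countable dimension, whereas $X\supset\ell^\infty$. So $X$ is not standard. □

## 5. Auxiliary results and proof of Theorem 2.4

Let $\Omega=\prod_{k\ge1}\{0,1,\dots,m_k\}$, where the $m_k$ are positive integers. Two points $(b,\varepsilon)$ and $(b',\varepsilon')$ of $\Omega\times\{0,1\}^{\mathbb N}$ *clash at $k$* if $|b_k-b_k'|\le1$ and $\varepsilon_k\ne\varepsilon_k'$. Consider the following conditions on a set $G\subset\Omega\times\{0,1\}^{\mathbb N}$.

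- **(G1)** The projection of $G$ to $\Omega$ is surjective.
- **(G2)** If $(b,\varepsilon)\in G$, then $\varepsilon_k=0$ whenever $b_k=0$, and $\varepsilon_k=1$ whenever $b_k=m_k$.
- **(G3)** Any two points of $G$ clash at only finitely many indices.

**Lemma 5.1.** *Let $G$ satisfy (G2), let $\Omega_0\subset\Omega$ be nonmeager, and let $(b,\varepsilon(b))\in G$ for each $b\in\Omega_0$. For every $p$, two of these points clash at $p$ or more indices.*

**Proof.** By induction on $p$, we find nonmeager sets $U,U'\subset\Omega_0$ and a set $F$ of $p$ indices such that $(b,\varepsilon(b))$ and $(b',\varepsilon(b'))$ clash at every $k\in F$ whenever $b\in U$ and $b'\in U'$. For $p=0$, take $U=U'=\Omega_0$.

Suppose that $U,U',F$ are given. A nonmeager set is nonmeager in every nonempty open subset of some basic cylinder. Choose such cylinders for $U$ and $U'$, and an index $k\notin F$ which neither cylinder restricts. For each $i\in\{0,\dots,m_k\}$ there is $\delta_i\in\{0,1\}$ such that
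$$U_i=\{b\in U\mid b_k=i,\ \varepsilon_k(b)=\delta_i\}$$
is nonmeager. Define $\delta_i'$ and $U_i'$ in the same way from $U'$.

By (G2), $\delta_0\ne\delta_{m_k}$, so $\delta_i\ne\delta_{i+1}$ for some $i$. Then $\delta_j\ne\delta_i'$ for some $j\in\{i,i+1\}$. Continue with $U_j$, $U_i'$ and $F\cup\{k\}$. □

The auxiliary coordinates in the next proof follow a device of Moore [10, §5], as developed by De Bondt, Farah and Vignati [3, §3].

**Lemma 5.2.** *If OCA holds, or if $G$ is analytic, then $G$ does not satisfy all of (G1)–(G3).*

**Proof.** Suppose that it does. For $i\ge0$, let $\Pi_i$ be the countable discrete space of restrictions of elements of $\Omega$ to sets of $2^{i+1}$ indices. Put
$$W=\prod_{i\ge0}\{0,1\}\times\prod_{i\ge0}\Pi_i,\qquad V=G\times W.$$
Join $(b,\varepsilon,s,\rho)$ and $(b',\varepsilon',s',\rho')$ by an edge if $s\ne s'$ and, for the first index $i$ with $s_i\ne s_i'$, both of the following hold:

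- $\rho_j=\rho_j'$ for all $j\le i$;
- for every $k$ in the domain of $\rho_i$, both $b_k$ and $b_k'$ are within $1$ of $\rho_i(k)$, and $\varepsilon_k\ne\varepsilon_k'$.

This relation is symmetric and open, and $V$ is analytic if $G$ is. So the alternative of OCA applies in either case. We exclude both possibilities.

Suppose first that $H$ is an uncountable complete subgraph. Distinct members of $H$ have distinct coordinates $s$. Let $\sigma$ be a binary string of length $i\ge0$ which begins one of these sequences $s$. All members of $H$ whose $s$ begins with $\sigma$ have the same $\rho_i$, which we call $\rho_\sigma$.

There are fewer than $2^{i+1}$ strings of length at most $i$. Proceeding by length, we can therefore choose pairwise distinct indices $k_\sigma$ in the domains of the $\rho_\sigma$. By (G1), there is $(b^*,\varepsilon^*)\in G$ with $b^*_{k_\sigma}=\rho_\sigma(k_\sigma)$ for all these $\sigma$.

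By (G3), there are $N$ and infinitely many members of $H$ whose components in $G$ do not clash with $(b^*,\varepsilon^*)$ at any $k\ge N$. Only finitely many $\sigma$ have $k_\sigma<N$. So, for two of these members, the longest common initial string $\sigma$ of their sequences $s$ has $k_\sigma\ge N$. Since they are joined, one of them clashes with $(b^*,\varepsilon^*)$ at $k_\sigma$. This is a contradiction.

Suppose next that $V=\bigcup_{q\ge1}V_q$, where no $V_q$ contains an edge. For each $b\in\Omega$, choose $(b,\varepsilon(b))\in G$. By the Baire theorem in $W$, some section
$$\{w\in W\mid(b,\varepsilon(b),w)\in V_q\}$$
is dense in a cylinder obtained by fixing $s_j$ and $\rho_j$ for all $j$ below some $i$. There are countably many choices of $q$, $i$ and the cylinder. So one choice works for all $b$ in a nonmeager set $\Omega_0$.

By Lemma 5.1, there are $b,b'\in\Omega_0$ whose chosen points clash on a set $F$ of $2^{i+1}$ indices. By density, $V_q$ contains points $(b,\varepsilon(b),s,\rho)$ and $(b',\varepsilon(b'),s',\rho')$ with $(s,\rho)$ and $(s',\rho')$ in the cylinder and
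$$s_i=0,\qquad s_i'=1,\qquad\rho_i=\rho_i'=b|_F.$$
These two points are joined, which is again a contradiction. □

**Proof of Theorem 2.4.** One implication is Proposition 3.2. For the other, let $X$ have the coincidence property.

We first show that the supports of any $\bar x\in X$ and $\bar y\in X^*$ have finite intersection. Suppose instead that $\bar x_{n_k}\bar y_{n_k}\ne0$ for indices $n_1<n_2<\cdots$. Choose integers $m_k\ge1$ with $2^{m_k}|\bar x_{n_k}\bar y_{n_k}|\ge1$, and for $b\in\Omega$ put $a_k(b)=2^{b_k}|\bar x_{n_k}|$.

Let $G$ consist of the pairs $(b,\varepsilon)$ which obey the requirement in (G2) and for which some $(x,y)\in Z$ satisfies, for almost all $k$,
$$\varepsilon_k=0\implies|x_{n_k}|\ge a_k(b),\qquad\varepsilon_k=1\implies|y_{n_k}|\ge1/a_k(b).\tag{12}$$
This set is analytic if $X$ and $X^*$ are.

Given $b$, Lemma 3.3 provides $(x,y)$ and $\varepsilon$ satisfying (12) for almost all $k$. For such $k$, the case $b_k=0$, $\varepsilon_k=1$ gives $|\bar x_{n_k}y_{n_k}|\ge1$. The case $b_k=m_k$, $\varepsilon_k=0$ gives $|x_{n_k}\bar y_{n_k}|\ge1$. By (1), each case occurs only finitely often. So changing finitely many entries of $\varepsilon$ produces a point of $G$. This proves (G1).

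Now let $(b,\varepsilon),(b',\varepsilon')\in G$ have witnesses $(x,y)$ and $(x',y')$. A clash at a large index $k$ gives $|x_{n_k}y'_{n_k}|\ge1/2$ or $|x'_{n_k}y_{n_k}|\ge1/2$. So (1) proves (G3). This contradicts Lemma 5.2, and the assertion about supports follows.

By Lemma 3.3 with $n_k=k$ and $a_k=1$, there are $x^1\in X$ and $y^1\in X^*$ whose supports together contain almost all indices. Let $P$ be the support of $x^1$ and $Q=\mathbb N\setminus P$. The assertion about supports gives
$$X\subset\mathbb R^P\times\mathbb R^{(Q)},\qquad X^*\subset\mathbb R^{(P)}\times\mathbb R^Q.\tag{13}$$
We show that both inclusions are equalities.

This is clear for the first inclusion if $P$ is finite. Otherwise write $P=\{n_1<n_2<\cdots\}$, and let $f$ be a sequence whose support is exactly $P$. Apply Lemma 3.3 with $a_k=(-1)^kf_{n_k}$. By (13), $y_{n_k}=0$ for large $k$, so $u_{k+1}=-u_k$ for large $k$. By (3), there is then $c\ne0$ with $x_{n_k}=cf_{n_k}$ for large $k$. In view of (13), $x-cf$ is finitely supported, and so $f\in X$. Every element of $\mathbb R^P$ is a difference of two such sequences $f$. This proves the first equality.

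For the second, we may assume that $Q=\{n_1<n_2<\cdots\}$ is infinite. Let $f$ have support exactly $Q$, and take $a_k=1/f_{n_k}$. Now $x_{n_k}=0$ for large $k$, so $u_k$ is eventually a nonzero constant. Thus $y-cf$ is finitely supported for some $c\ne0$. Hence $f\in X^*$, and we conclude as before.

Equality in (13) shows that $X$ is standard. □

## 6. On spaces without a basis

Proposition 3.1 does not involve a basis, and the proof of Proposition 3.2 applies to $\mathbb R^P\times\mathbb R^{(Q)}$ for index sets of any cardinality. The proof of Theorem 2.4 needs only that the basis expansions converge weakly, since this is enough for (1).

We have not classified the spaces without such a basis, even under OCA. Nor do we know whether the continuum hypothesis can replace $\diamondsuit$ in Theorem 2.3. The stronger principle is used only to obtain Lemma 4.1.
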